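\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{cors}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{props}[thm]{Proposition}
\newenvironment{pf}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{An optimality property of the quadratic min-power centre}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The min-power centre of $n$ nodes in the plane minimises the sum, plus the maximum, of the $\alpha$-th powers of the distances to the nodes. Brazil, Ras and Thomas construct it for $\alpha=2$ from the convex hull, the centroid and $n$ alone, and suggest this quadratic centre as an approximation for other exponents. We determine how far that approach can be taken. For every $\alpha>1$ we find the exact worst-case performance ratio of the quadratic centre. We then consider all rules that see only the convex hull, $n$, and the sums over the nodes of a fixed finite list of functions of class $C^\beta$, where $\beta>\alpha$. For $1<\alpha<3$ no such rule has a smaller worst-case ratio than the quadratic centre. Both restrictions are needed: third moments give a smaller ratio for every $\alpha\geq 3$, and for any $\beta<\alpha$ finitely many $C^\beta$ functions give ratio $1+\varepsilon$. Finally, suppose that $\alpha$ is not an even integer and that the functions are the monomials of degree at most $m$. Degrees above $\alpha$ give no asymptotic improvement while $m=o(n^{1/(\alpha+1)})$, whereas the best ratio tends to $1$ once $m/n^{1/(\alpha+1)}\to\infty$.\\

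\noindent\textbf{Keywords}: {\small min-power centre, range assignment, path loss exponent, lower bounds, moment matching}
\end{abstract}

\section{Introduction}
A cluster-head in a wireless network exchanges data directly with each of a set $X\subset\mathbb{R}^2$ of $n$ transmitters. Transmitting over a distance $t$ requires power $t^\alpha$, where the \textit{path loss exponent} $\alpha>1$ equals $2$ in free space and usually lies between $2$ and $4$. A cluster-head at $s$ therefore gives a network of total power
$$P(s,X)=\sum_{x\in X}\|s-x\|^\alpha+\max_{x\in X}\|s-x\|^\alpha .$$
The minimiser $s_\alpha^*$ is the \textit{min-power centre} of $X$.

Brazil, Ras and Thomas \cite{brt} characterise $s_2^*$ by means of the farthest point Voronoi diagram; see also Ohsawa \cite{ohs}. Their construction needs remarkably little information. Apart from the convex hull it uses only $n$ and $\sum x$, and these totals can be accumulated as messages pass through the network. They suggest that $s_2^*$ should remain a good location for $\alpha$ near $2$, and leave performance bounds for general $\alpha$ to future work. The bounds proved in \cite{brt} and in its sequel \cite{brst} concern the centroid when $\alpha=2$.

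This raises two questions. How good is $s_2^*$ when $\alpha\neq 2$? Can it be improved by accumulating further totals $\sum\phi(x)$, such as higher moments, Fourier coefficients or Gaussian kernel sums, chosen with knowledge of $\alpha$? When $\alpha$ is an even integer, finitely many moments and the hull determine $s_\alpha^*$ exactly. One might therefore expect more totals to give steadily better approximations for other exponents.

We show that this is false. The worst-case ratio of $s_2^*$ is exactly
\begin{equation}\label{eqK}
K_\alpha=\max_{0\leq t\leq 1}\left(t^{\alpha-1}+(1-t)^{\alpha-1}\right)\left(t^{\frac1{\alpha-1}}+(1-t)^{\frac1{\alpha-1}}\right)^{\alpha-1},
\end{equation}
and \textit{for $1<\alpha<3$ no fixed finite list of smooth totals, however it is combined with the hull, gives a smaller worst-case ratio}. The hard examples are a lopsided pair of clusters and its mirror image. A bounded number of distant nodes, which use a vanishing fraction of the power, make their hulls and totals exactly equal. We also find the three thresholds at which this barrier gives way: exponent $3$, smoothness $\alpha$, and, for moments, degree $n^{1/(\alpha+1)}$.

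The constant $K_\alpha$ is not new. Franchetti \cite{fra} showed that it is the best constant in $\mathbf{E}|\xi-\mathbf{E}\xi|^\alpha\leq K\,\mathbf{E}|\xi|^\alpha$ for real random variables, and M\'ori \cite{mor} gave a proof by reduction to two-point distributions; see \cite{sha} for the history. Our upper bound for $s_2^*$ combines this inequality with the multipliers of \cite{brt}. The main contribution lies in the lower bounds and their thresholds.

Functions of totals are studied as nomographic functions in wireless communication \cite{gol} and as Deep Sets in machine learning. Wagstaff et al.\ \cite{wag} construct a function of $n$ real numbers that cannot be approximated from fewer than $n$ continuous totals. For our problem, by contrast, a bounded number of continuous totals suffices for ratio $1+\varepsilon$, and smoothness is the obstacle. Matching moments to prove a lower bound, and using polynomial approximation for the converse, is a standard method in statistics \cite{cai,kon}. Here the nodes have unit weights and an unbounded range, which is what produces the exponent $1/(\alpha+1)$. Our lower bounds do not apply to other kinds of summary, such as the random samples used for power means in \cite{woo}. Our upper bounds, other than that for $s_2^*$, concern the information in exact totals and make no claim about running time.

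Section \ref{secDef} gives definitions and a basic inequality, and Section \ref{secQuad} finds the performance of $s_2^*$. Section \ref{secLow} proves the lower bound for smooth totals. Section \ref{secSig} shows what changes when $\alpha\geq3$ or when the functions are less smooth. Section \ref{secMom} lets the number of moments grow with $n$.

\section{Definitions and analytical properties}\label{secDef}
Fix $\alpha>1$, and write $d=\lfloor\alpha\rfloor$ and $K=K_\alpha$. Nodes may coincide, and unions of node sets count multiplicities. An \textit{instance} is a finite node set $X$ that is not concentrated at one point. Put
$$F(s,X)=\sum_{x\in X}\|s-x\|^\alpha,\qquad P^*(X)=\min_sP(s,X),\qquad \rho(s,X)=\frac{P(s,X)}{P^*(X)}.$$
The ratio $\rho$ is unchanged if a similarity is applied to both $s$ and $X$.

\bigskip
\noindent\textbf{Definition:} Let $\Phi$ be a map from $\mathbb{R}^2$ to a finite-dimensional real vector space. The \textit{$\Phi$-summary} of $X$ is $\left(\mathrm{conv}(X),\,n,\,\sum_{x\in X}\Phi(x)\right)$. A \textit{$\Phi$-rule} is any function that assigns a point $s$ to each $\Phi$-summary. Let $R(\Phi,n)$ be the infimum, over all $\Phi$-rules, of the supremum of $\rho(s,X)$ over instances with $n$ nodes. Let $R(\Phi)=\sup_nR(\Phi,n)$.
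\bigskip

A randomised output does not reduce the expected power, since by convexity it can be replaced by its mean. We write $\Phi_m$ for the list of monomials of degrees $1,\dots,m$ in the two coordinates. A map is \textit{of class $C^\beta$} if its derivatives of order $l=\lceil\beta\rceil-1$ exist and are locally H\"older with exponent $\beta-l$.

A \textit{distribution} is a finitely supported probability measure $\mu$ on $\mathbb{R}^2$ other than a point mass. It is \textit{centred} if its mean is $0$. Put
$$F(s,\mu)=\int\|s-x\|^\alpha\,d\mu(x),\qquad F^*(\mu)=\min_sF(s,\mu),\qquad r(s,\mu)=\frac{F(s,\mu)}{F^*(\mu)}.$$
Both $P$ and $F$ are strictly convex in $s$, so their minimisers are unique. We use the Karush-Kuhn-Tucker conditions in the following standard form.

\begin{lem}\label{kkt}
If $s$ minimises the maximum of finitely many differentiable convex functions on $\mathbb{R}^2$, then it minimises some convex combination of those that attain the maximum at $s$.
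\end{lem}

For $0<t<1$ let $\nu_t$ be the centred distribution on the first coordinate axis with mass $t$ at $1-t$ and mass $1-t$ at $-t$. Direct calculation gives
$$F(0,\nu_t)=t(1-t)\left(t^{\alpha-1}+(1-t)^{\alpha-1}\right),\qquad
F^*(\nu_t)=\frac{t(1-t)}{\big(t^{\frac1{\alpha-1}}+(1-t)^{\frac1{\alpha-1}}\big)^{\alpha-1}}.$$
Thus the expression in (\ref{eqK}) equals $r(0,\nu_t)\geq1$ for $0<t<1$, and it equals $1$ at the endpoints. Let $\nu^*$ be one of the $\nu_t$ with $r(0,\nu^*)=K$. If $\alpha\neq2$ then $0$ does not minimise $F(\cdot,\nu_{1/3})$, so $K>1$.

We need a pointwise, planar form of Franchetti's inequality. Its proof combines the two-point reduction with the classical device of averaging over projections.

\begin{lem}\label{point}
Let $e=(1,0)$. There is a real number $\kappa$ such that
$$D(x)=K\|x-e\|^\alpha+\kappa\langle x,e\rangle-\|x\|^\alpha\geq0\quad\mbox{for all }x\in\mathbb{R}^2.$$
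If $\alpha\neq2$ then every zero of $D$ is a non-zero multiple of $e$. For every centred distribution $\mu$ we have $r(0,\mu)\leq K$.
\end{lem}
\begin{pf}
Let $f(t)=K|t-1|^\alpha-|t|^\alpha$. For $a,b>0$ the centred distribution on $\{-a,b\}$ is a scaled copy of some $\nu_t$, so $bf(-a)+af(b)\geq0$. Hence there is a $\kappa$ with $-f(b)/b\leq\kappa\leq f(-a)/a$ for all $a,b>0$. Then $f(t)+\kappa t\geq0$ for all real $t$, and by homogeneity
\begin{equation}\label{eq1d}
K|y-z|^\alpha+\kappa y\,\mathrm{sgn}(z)|z|^{\alpha-1}-|y|^\alpha\geq0\quad\mbox{for all }y,z\in\mathbb{R}.
\end{equation}
Normalise the uniform measure on unit vectors $u$ so that $\int|\langle x,u\rangle|^\alpha du=\|x\|^\alpha$. Differentiating this identity at $e$ gives
$$\int\langle x,u\rangle\,\mathrm{sgn}\langle e,u\rangle\,|\langle e,u\rangle|^{\alpha-1}du=\langle x,e\rangle.$$
Integrating (\ref{eq1d}) with $y=\langle x,u\rangle$ and $z=\langle e,u\rangle$ therefore gives $D(x)\geq0$. If $K>1$ and $x$ is not a multiple of $e$, the continuous integrand is positive at $u=(0,1)$, so $D(x)>0$. Also $D(0)=K>0$.

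For the last statement, either $0$ minimises $F(\cdot,\mu)$, or we may rotate and scale so that $e$ does. In the second case $KF^*(\mu)-F(0,\mu)=\int D\,d\mu\geq0$.
\end{pf}

\section{The performance of the quadratic centre}\label{secQuad}
When $\alpha=2$ the $\Phi_1$-summary determines $P(\cdot,X)$ up to an additive constant, so choosing $s_2^*$ is a $\Phi_1$-rule. The next proof rests on the fact that the nodes farthest from a point are the same for every exponent.

\begin{thm}\label{quad}
For every $\alpha>1$ we have $\sup_X\rho(s_2^*,X)=K_\alpha$.
\end{thm}
\begin{pf}
Let $X=\{x_1,\dots,x_n\}$. As in \cite{brt}, Lemma \ref{kkt} gives weights $\lambda_j\geq0$ with sum $1$, carried by the nodes farthest from $s_2^*$, such that $s_2^*$ minimises $\sum(1+\lambda_j)\|s-x_j\|^2$. So $s_2^*$ is the mean of the distribution $\mu$ that gives $x_j$ mass $(1+\lambda_j)/(n+1)$. For the exponent $\alpha$ we have $(n+1)F(s,\mu)\leq P(s,X)$ for every $s$, with equality at $s=s_2^*$. By Lemma \ref{point},
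$$P(s_2^*,X)=(n+1)F(s_2^*,\mu)\leq K(n+1)F(s_\alpha^*,\mu)\leq KP^*(X).$$

Conversely, place $\lfloor N\nu^*(y)\rfloor$ nodes at each atom $y$ of $\nu^*$ and let $N\to\infty$. The description of $s_2^*$ as a mean shows that $s_2^*\to0$. Also $P(s,X)/N\to F(s,\nu^*)$ uniformly on bounded sets. Hence $\rho(s_2^*,X)\to K$.
\end{pf}

Expanding (\ref{eqK}) gives $K_\alpha=1+O((\alpha-2)^2)$ near $\alpha=2$, which confirms the suggestion in \cite{brt}. Two known values \cite{fra,sha} are $K_3=(17+7\sqrt7)/27\approx1.316$ and $K_4=1+2/\sqrt3\approx2.155$.

\section{A lower bound for smooth summaries}\label{secLow}
We identify the best ratio obtainable from smooth summaries for every $\alpha>1$, and then evaluate it for $\alpha<3$.

\bigskip
\noindent\textbf{Definition:} Distributions $\mu_1,\dots,\mu_q$ form a \textit{matched family} if they have the same moments of degree at most $d$. The \textit{value} of the family is $\min_s\max_ir(s,\mu_i)$. Let $\Gamma_\alpha$ be the supremum of the values of all matched families.
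\bigskip

Taking $s$ to be the common mean shows that $\Gamma_\alpha\leq K_\alpha$. The definition ignores the power of the cluster-head, but the next result shows that knowledge of the hull compensates for this.

\begin{props}\label{upper}
$R(\Phi_d)\leq\Gamma_\alpha$.
\end{props}
\begin{pf}
We must show that the sets $\{s:\rho(s,X)\leq\Gamma_\alpha\}$, for all $X$ with a given summary, have a common point. They are compact, so it suffices to consider finitely many instances $X_1,\dots,X_q$. Let $E$ be the set of extreme points of their common hull. Let $s$ minimise $\max_i\rho(\cdot,X_i)$, and call the minimum $v$. The function being minimised is the maximum of $(F(\cdot,X_i)+\|\cdot-x\|^\alpha)/P^*(X_i)$ over all $i$ and all $x\in E$. By Lemma \ref{kkt}, after rescaling the weights, $s$ minimises
$$G=\sum_{i,x}\lambda_{i,x}\left(F(\cdot,X_i)+\|\cdot-x\|^\alpha\right),$$
where the $\lambda_{i,x}\geq0$ have sum $1$ and are carried by the pairs attaining the maximum. Put $a_i=\sum_x\lambda_{i,x}$ and $b_x=\sum_i\lambda_{i,x}$. Then $G(s)=v\sum a_iP^*(X_i)$.

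The distributions $\mu_i=\frac1{n+1}\left(\sum_{y\in X_i}\delta_y+\sum_{x\in E}b_x\delta_x\right)$ form a matched family. They satisfy $G=(n+1)\sum a_iF(\cdot,\mu_i)$ and $(n+1)F^*(\mu_i)\leq P^*(X_i)$. Choose $s'$ with $r(s',\mu_i)\leq\Gamma_\alpha$ for all $i$. Then $G(s)\leq G(s')\leq\Gamma_\alpha\sum a_iP^*(X_i)$, so $v\leq\Gamma_\alpha$.
\end{pf}

All our lower bounds use the following construction. Fix a matched family $\mu_1,\dots,\mu_q$, on which implied constants may depend. For real $N>0$ let $Y_i$ consist of $\lfloor N\mu_i(y)\rfloor$ nodes at each atom $y$ of $\mu_i$. Let $\Psi$ be a map with $\Psi(0)=0$. A \textit{$\Psi$-mask} is a list of node sets $Z_1,\dots,Z_q$ for which $\sum_{x\in Y_i\cup Z_i}\Psi(x)$ is independent of $i$. For $0\leq\tau\leq\alpha$ write
$$|Z|_\tau=\sum_{z\in Z}(1+\|z\|)^\tau,\qquad w_\tau=1+\max_i|Z_i|_\tau.$$

If $n\geq N+w_0+2$ we \textit{complete} the mask as follows. Take an equilateral triangle centred at the origin whose inradius exceeds by $1$ the largest norm of any node used so far. Add its vertices to each $Y_i\cup Z_i$, and then add nodes at the origin until there are $n$ nodes. The resulting instances $X_i=Y_i\cup Z_i'$ all have the same $\Psi$-summary, and
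\begin{equation}\label{eqExtra}
|Z_i'|_\tau=O(w_\tau+n-N).
\end{equation}

\begin{lem}\label{limit}
Consider completed masks with $n\to\infty$, $N/n\to1$ and $w_\alpha=o(n)$. Then $\min_s\max_i\rho(s,X_i)$ tends to the value of the matched family.
\end{lem}
\begin{pf}
For fixed $s$, both $F(s,Z_i')$ and the maximum term of $P(s,X_i)$ are $o(n)$ by (\ref{eqExtra}). Hence $P(s,X_i)/n\to F(s,\mu_i)$. If convex functions on $\mathbb{R}^2$ converge pointwise to a finite convex function that tends to infinity with $\|s\|$, then their minima converge to its minimum. Apply this first to $P(\cdot,X_i)/n$ and then to $\max_i\rho(\cdot,X_i)$.
\end{pf}

\begin{thm}\label{smooth}
If $\Phi$ is of class $C^\beta$ for some $\beta>\alpha$, then $\liminf_{n\to\infty}R(\Phi,n)\geq\Gamma_\alpha$.
\end{thm}
\begin{pf}
Since $n$ is part of the summary we may assume that $\Phi(0)=0$. Let $V$ be the span of the values of $\Phi$. A linear functional annihilates these values if and only if it annihilates all directional derivatives of $\Phi$. So $V$ has a basis of the form $\{\partial_{u_l}\Phi(z_l)\}$. By the inverse function theorem, the image of the cube $\{|t_l|\leq1\}$ under
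\begin{equation}\label{eqIFT}
(t_l)\mapsto\sum_l\left(\Phi(z_l+t_lu_l)-\Phi(z_l)\right)
\end{equation}
contains a ball about $0$ in $V$. Every $v\in V$ is a sum of $O(1+\|v\|)$ elements of this ball. Hence $v=\sum_{A}\Phi-\sum_{B}\Phi$ for node sets $A,B$ of size $O(1+\|v\|)$ lying in a fixed disk.

Fix a matched family. Let $\gamma=\min\{\beta,d+1\}$, which exceeds $\alpha$, and put
$$N=n-\sqrt n,\qquad \varepsilon=n^{-1/\gamma},\qquad \Psi(x)=\Phi(\varepsilon x).$$
Near $0$ the map $\Phi(x)$ differs from its Taylor polynomial of degree $d$ by $O(\|x\|^\gamma)$. Since the family is matched,
$$v_i=\sum_{Y_1}\Psi-\sum_{Y_i}\Psi=N\int\Psi\,d(\mu_1-\mu_i)+O(1)=O(N\varepsilon^\gamma+1)=O(1).$$
Represent $v_i\in V$ by sets $A_i,B_i$ as above, and let $Z_i=\varepsilon^{-1}\big(A_i\cup\bigcup_{j\neq i}B_j\big)$. Then
$$\sum_{Y_i\cup Z_i}\Psi=\sum_{Y_1}\Psi+\sum_{j=1}^q\sum_{B_j}\Phi,$$
so these sets form a $\Psi$-mask. It has $w_0=O(1)$ and $w_\alpha=O(n^{\alpha/\gamma})=o(n)$, and can be completed when $n$ is large. The instances $\varepsilon X_i$ have the same $\Phi$-summary, so any rule assigns them the same point. By scale invariance and Lemma \ref{limit}, $\liminf R(\Phi,n)$ is at least the value of the family.
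\end{pf}

Coincident nodes are not essential here. Add to every $Z_i$ one further node near each $\varepsilon^{-1}z_l$, at a position not otherwise used. After completion, separate the remaining interior nodes by arbitrarily small moves. By the local invertibility of (\ref{eqIFT}), small moves of the added nodes restore the totals.

We can now state the optimality property of the title.

\begin{cors}\label{main}
Let $1<\alpha<3$. Then $\Gamma_\alpha=K_\alpha$. Consequently, if $\Phi$ is of class $C^\beta$ with $\beta>\alpha$, no $\Phi$-rule has a smaller worst-case ratio than the quadratic min-power centre.
\end{cors}
\begin{pf}
Since $\nu^*$ is centred and $d\leq2$, it forms a matched family with its reflection in the origin. By convexity $\max\{r(s,\nu^*),r(-s,\nu^*)\}\geq r(0,\nu^*)=K$ for every $s$. So $\Gamma_\alpha=K$, and Theorems \ref{quad} and \ref{smooth} apply.
\end{pf}

\section{The significance of the exponent and of smoothness}\label{secSig}
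We show next that the numbers $3$ and $\alpha$ in the hypotheses of Corollary \ref{main} are best possible. The first result rests on the fact that every nearly worst distribution for the mean is skewed towards its true minimiser.

\begin{thm}\label{three}
If $\alpha\geq3$ then $\Gamma_\alpha\leq R(\Phi_3)<K_\alpha$.
\end{thm}
\begin{pf}
The first inequality is Theorem \ref{smooth}. For a centred measure $\mu$ put
$$v(\mu)=\int\|x\|^2x\,d\mu,\qquad g(\mu)=\int\|x\|^{\alpha-2}x\,d\mu.$$
We claim that there is an $\eta>0$ such that, for centred distributions,
\begin{equation}\label{eqSkew}
F(0,\mu)=1\ \mbox{ and }\ r(0,\mu)\geq K-\eta\quad\Longrightarrow\quad\langle v(\mu),g(\mu)\rangle\geq\eta.
\end{equation}

Otherwise there are centred $\mu_l$ with $F(0,\mu_l)=1$, $r(0,\mu_l)\to K>1$ and $\limsup\langle v(\mu_l),g(\mu_l)\rangle\leq0$. For large $l$, rotate and scale $\mu_l$ to a distribution $\sigma_l$ whose minimiser is $e$. Let $a_l=F(0,\sigma_l)$. With $D$ as in Lemma \ref{point},
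$$\int D\,d\sigma_l=\left(K/r(0,\mu_l)-1\right)a_l=o(a_l).$$
Outside some fixed disk we have $D(x)\geq\frac12(K-1)\|x\|^\alpha$. Hence $a_l$ is bounded, $\int D\,d\sigma_l\to0$, and the integral of $\|x\|^\alpha$ outside the disk tends to $0$. A subsequence therefore converges weakly to a probability measure $\sigma$, with convergence of the integrals of all continuous functions that are $O(1+\|x\|^\alpha)$. Since $\alpha\geq3$ this includes the integrands of $v$ and $g$. The measure $\sigma$ is centred and is carried by the zeros of $D$, which form a compact set of non-zero multiples of $e$. In particular there are zeros on both sides of $0$.

Let $-ae$ and $be$ be zeros, with $a,b>0$. The centred distribution on these two points has $F(0)=KF(e)>F(e)$. So the derivative of its $F$ at $0$ in the direction $e$, namely $-\alpha\frac{ab}{a+b}(b^{\alpha-2}-a^{\alpha-2})$, is negative, and $b>a$. By compactness there is one number $t_0$ with $a<t_0<b$ for all such pairs. Regarding $\sigma$ as a measure on the line, we obtain
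$$\int t|t|^p\,d\sigma=\int t\left(|t|^p-t_0^p\right)d\sigma>0\qquad\mbox{for }p=2\mbox{ and }p=\alpha-2.$$
Thus $\langle v(\mu_l),g(\mu_l)\rangle=a_l^{-(\alpha+2)/\alpha}\langle v(\sigma_l),g(\sigma_l)\rangle$ has a positive limit along the subsequence. This contradiction proves (\ref{eqSkew}).

For a centred distribution $\mu$ let $s=\theta v/\|v\|^{2/3}$, where $v=v(\mu)$ and $0<\theta<1$, and let $s=0$ if $v=0$. This choice commutes with scaling, so to bound $r(s,\mu)$ we may assume that $F(0,\mu)=1$. Then $\|v\|\leq1$ and $\|s\|\leq\theta$. If $r(0,\mu)<K-\eta$, Minkowski's inequality gives $r(s,\mu)\leq(1+\theta)^\alpha(K-\eta)$. Otherwise (\ref{eqSkew}) applies. The gradient of $F(\cdot,\mu)$ at $0$ is $-\alpha g(\mu)$, and its Hessian on the unit disk is bounded in terms of $\alpha$ alone. Hence $r(s,\mu)\leq(1-\alpha\theta\eta+O(\theta^2))K$. For a small fixed $\theta$, both bounds are at most some $K'<K$.

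After translation, it follows that any family of distributions with the same moments of degree at most $3$ has a point $s$ with $r(s,\mu_i)\leq K'$ for all $i$. The proof of Proposition \ref{upper}, with $3$ and $K'$ in place of $d$ and $\Gamma_\alpha$, gives $R(\Phi_3)\leq K'$.
\end{pf}

Although the barrier is lower when $\alpha\geq3$, it disappears only at the even integers.

\begin{props}\label{even}
$\Gamma_\alpha=1$ if and only if $\alpha$ is an even integer.
\end{props}
\begin{pf}
If $\alpha$ is even then the moments of degree at most $d$ determine $F(\cdot,\mu)$. Otherwise $f(t)=\mathrm{sgn}(t)|t|^{\alpha-1}$ is not a polynomial, so some divided difference of $f$ of order $d+1$ is non-zero. This gives a finitely supported signed measure $\sigma$ on the first axis that annihilates all polynomials of degree at most $d$, but not $f$. Let $\mu_1$ be a distribution on that axis, symmetric about $0$, whose support contains that of $\sigma$. Let $\mu_2=\mu_1+\theta\sigma$ for a small $\theta>0$. The pair is matched, and $0$ minimises $F(\cdot,\mu_1)$ but not $F(\cdot,\mu_2)$. Its value therefore exceeds $1$.
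\end{pf}

We now turn to smoothness. Theorem \ref{smooth} works because a smooth function looks like a polynomial at small scales. Weierstrass-Mandelbrot functions \cite{ber} retain detail at all scales. We let each such function serve a sequence of widely separated scales, an idea familiar from Assouad's embedding theorem \cite{ass}.

\begin{thm}\label{rough}
For all $\alpha>1$, $0<\beta<\alpha$ and $\varepsilon>0$ there is a finite-dimensional map $\Phi$ of class $C^\beta$ with $R(\Phi)\leq1+\varepsilon$.
\end{thm}
\begin{pf}
Let $p=\lceil\alpha\rceil-1\geq1$. We may increase $\beta$ so that $p<\beta<\alpha\leq p+1$. Let $\delta=\varepsilon/(24\cdot2^\alpha K)$ and $g_s(x)=\|x-s\|^\alpha-\|x\|^\alpha$.

We first find a finite set $\Xi\subset\mathbb{R}^2$ and a number $A>0$ such that, whenever $\|s\|\leq2$, there are coefficients $a_\xi$ with $\sum|a_\xi|\leq A$ and
\begin{equation}\label{eqTrig}
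\Big|g_s(x)-\sum_{\xi\in\Xi}a_\xi \exp(\mathrm{i}\langle\xi,x\rangle)\Big|\leq\delta(1+\|x\|^\alpha)\quad\mbox{for all }x.
\end{equation}
Since $g_s(x)=O((1+\|x\|)^{\alpha-1})$, for large $T$ there is a continuous function, $4T$-periodic in each coordinate and bounded by $O(T^{\alpha-1})$, that equals $g_s$ on $[-T,T]^2$. Outside this square it differs from $g_s$ by $O(\|x\|^\alpha/T)$. Approximating it uniformly by a trigonometric polynomial gives (\ref{eqTrig}) for one $s$, with $\delta/2$ in place of $\delta$. Finitely many such polynomials serve for all $s$, because $|g_s-g_{s'}|=O(\|s-s'\|(1+\|x\|^\alpha))$.

For a large integer $L$, to be chosen below, define
$$H(t)=\exp(\mathrm{i}t)-\sum_{k=0}^p\frac{(\mathrm{i}t)^k}{k!},\qquad W(t)=\sum_{j\in\mathbb{Z}}2^{jL\beta}H(2^{-jL}t).$$
For $0\leq k\leq p$ we have $H^{(k)}(t)=O(\min\{|t|^{p-k},|t|^{p+1-k}\})$. In particular $H(t)=O(|t|^\alpha)$. The series and its first $p$ derivatives converge locally uniformly, and
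$$|W^{(p)}(t)-W^{(p)}(t')|\leq\sum_j2^{jL(\beta-p)}\min\{2,2^{-jL}|t-t'|\}=O(|t-t'|^{\beta-p}).$$
So $W$ is of class $C^\beta$. Let $\Phi$ consist of $\Phi_p$ and the real and imaginary parts of $W(2^{-l}\langle\xi,x\rangle)$, for $\xi\in\Xi$ and $l=0,\dots,L-1$. Since $W(2^Lt)=2^{L\beta}W(t)$, the summary determines the corresponding totals for every integer $l$.

The rule is as follows. All instances with a given summary have the same centroid $M$. The infimum of $F(M,\cdot)$ over them is positive, because they have the same hull. Choose one of them, $Y$, for which $F(M,Y)$ is at most twice the infimum, and output its min-power centre $s_Y$.

Let $X$ have this summary. Choose the integer $l$ with
$$2^{(l-1)\alpha}n<F(M,X)+F(M,Y)\leq2^{l\alpha}n,$$
and use the coordinates $2^{-l}(x-M)$ from now on. Let $\mu$ and $\nu$ give mass $1/n$ to each node of $X$ and $Y$ respectively. Then $\int\|x\|^\alpha d(\mu+\nu)\leq1$, and $\mu-\nu$ annihilates polynomials of degree at most $p$. Hence
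$$\Delta(\xi)=\int\exp(\mathrm{i}\langle\xi,x\rangle)\,d(\mu-\nu)=\int H(\langle\xi,x\rangle)\,d(\mu-\nu)$$
satisfies $|\Delta(\xi)|\leq\min\{2,C\|\xi\|^\alpha\}$, where $C$ depends only on $\alpha$. For $\xi\in\Xi$, equality of the totals says that $\sum_j2^{jL\beta}\zeta_j\Delta(2^{-jL}\xi)=0$, where the factors $\zeta_j$ come from the translation by $M$ and have modulus $1$. Isolating the term $j=0$ gives
$$|\Delta(\xi)|\leq\sum_{j\geq1}\left(2\cdot2^{-jL\beta}+C\|\xi\|^\alpha2^{-jL(\alpha-\beta)}\right).$$
Fix $L$, independently of $X$ and $Y$, so that this is at most $\delta/A$ on $\Xi$. By (\ref{eqTrig}), $|\int g_s\,d(\mu-\nu)|\leq4\delta$ for $\|s\|\leq2$. Since the hulls agree, $P(s,X)-P(s,Y)$ is within $4\delta n$ of a constant on this disk.

Both min-power centres lie in the disk. Indeed, for either instance Jensen's inequality gives $n\|s_\alpha^*\|^\alpha\leq P(s_\alpha^*)\leq P(0)\leq2F(0)\leq2n$. It follows that $P(s_Y,X)\leq P^*(X)+8\delta n$. Finally $F(0,Y)\leq2F(0,X)$, so Lemma \ref{point} gives $P^*(X)\geq F(0,X)/K\geq n/(3\cdot2^\alpha K)$. Hence $\rho(s_Y,X)\leq1+\varepsilon$.
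\end{pf}

\section{A closer look at moments}\label{secMom}
For fixed $n$, sufficiently many moments determine $X$, so the barrier must fall when the degree grows quickly enough. In this section we find the order of growth required. Throughout, $\alpha$ is not an even integer.

Both directions use a rescaled Chebyshev polynomial. For odd $k$ let $U_k$ be the even polynomial of degree $k-1$ with $U_k(k\sin\theta)=\sin(k\theta)/(k\sin\theta)$. Then $U_k(0)=1$ and
\begin{equation}\label{eqU}
|U_k(t)|\leq\min\{1,1/|t|\}\quad\mbox{for }-k\leq t\leq k.
\end{equation}
Its zeros are $\pm k\sin(l\pi/k)$ for $1\leq l\leq(k-1)/2$, and $k\sin(l\pi/k)\geq2l$. Therefore $|U_k(t)|\geq1-\sum_l(2l)^{-2}>1/2$ for complex $t$ with $|t|\leq1$.

For the upper bound we approximate $t^\alpha$ at the near nodes and interpolate it exactly at the few distant ones.

\begin{lem}\label{approx}
For any $t_1,\dots,t_n\geq0$ and $m\geq1$ there is a polynomial $f$ of degree at most $m/2$ such that
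$$\sum_j|t_j^\alpha-f(t_j^2)|\leq\frac{Cn}{m^{\alpha+1}}\sum_jt_j^\alpha,$$
where $C$ depends only on $\alpha$.
\end{lem}
\begin{pf}
Let $S=\sum t_j^\alpha$, $b=\lceil\alpha/2\rceil$ and $\delta=b-\alpha/2\in(0,1)$. If $S=0$ or $m<2(b+1)$, take $f=0$. Otherwise let $k$ be the largest odd integer with $2(b+1)k\leq m$, and put $L=(S/k)^{1/\alpha}$. At most $k$ of the $t_j$ exceed $L$. Define a polynomial $\omega$, of degree at most $b(k-1)+k$, by
$$\omega(t^2)=U_k(kt/L)^{2b}\prod_{t_j>L}(1-t^2/t_j^2).$$
Its zeros are positive and $\omega(0)=1$, so $\omega(-v)\geq1$ for $v\geq0$. Let
$$f(u)=\frac{\sin\pi\delta}{\pi}\,u^b\int_0^\infty\frac{\omega(-v)-\omega(u)}{(u+v)\,\omega(-v)}\,v^{-\delta}dv.$$
The quotient $(\omega(-v)-\omega(u))/(u+v)$ is a polynomial in $u,v$ of degree less than $\deg\omega$. So the integral converges, and $f$ is a polynomial of degree at most $(b+1)k\leq m/2$. The identity $\frac{\sin\pi\delta}{\pi}\int_0^\infty v^{-\delta}(u+v)^{-1}dv=u^{-\delta}$ gives, for $u>0$,
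$$|u^{\alpha/2}-f(u)|=\frac{\sin\pi\delta}{\pi}\,u^b|\omega(u)|\int_0^\infty\frac{v^{-\delta}\,dv}{(u+v)\,\omega(-v)}\leq u^{\alpha/2}|\omega(u)|.$$
The error at $t_j$ is zero if $t_j=0$ or $t_j>L$. Otherwise, by (\ref{eqU}), it is at most $t_j^\alpha\min\{1,L/(kt_j)\}^{2b}\leq(L/k)^\alpha=S/k^{\alpha+1}$. Summing over $j$ proves the lemma.
\end{pf}

For the lower bound we must cancel the high moments of a heavy cluster by using few nodes of unit weight. The next lemma does this with nodes at distances of order up to $hm$, where $h$ is a free parameter.

\begin{lem}\label{gadget}
Let $m\geq1$ be an integer and let $w\geq0$ and $h\geq2$ be real. There are finite lists $A,B$ of real numbers such that, for $1\leq k\leq m$,
$$\lfloor w\rfloor+\sum_{a\in A}a^k-\sum_{b\in B}b^k=\begin{cases}w&\mbox{if }k\leq d,\\0&\mbox{if }k>d,\end{cases}$$
and, for $0\leq\tau\leq\alpha$, with an implied constant depending only on $\alpha$,
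$$\sum_{t\in A\cup B}(1+|t|)^\tau=O\left(wh^{\tau-d-1}+h^\tau m^{\tau+1}\right).$$
\end{lem}
\begin{pf}
We first solve the problem with real weights. We may assume that $m$ is odd. Let $p=d+2$, $Q=pm$ and $\psi(t)=U_m(t/p)^p$. Let $\ell_j$ be the Lagrange basis polynomials for the points $j=-Q,\dots,Q$. Then $\ell_0(t)=\prod_{l=1}^Q(1-t^2/l^2)$ and, for $j\neq0$,
$$|\ell_j(t)|=\frac{Q!^2}{(Q+j)!\,(Q-j)!}\,\frac{|t|\,|t+j|}{j^2}\prod_{1\leq l\leq Q,\ l\neq|j|}|1-t^2/l^2|.$$
So all $\ell_j$ are bounded by an absolute constant on the complex unit disk. By the properties of $U_m$, the functions $c_j(t)=\psi(j)\ell_j(t)/\psi(t)$ are holomorphic on the closed disk and are $O((1+|j|)^{-d-2})$ there. For $0\leq k\leq m$ the polynomial $(ht)^k\psi(t)$ has degree at most $2Q$, and interpolating it gives
$$(ht)^k=\sum_jc_j(t)(hj)^k.$$
Delete the terms of degree at most $d$ from the Taylor series in $t$ of both sides, and put $t=1/h$. We obtain real numbers $\gamma_j$, independent of $k$, such that $\sum_j\gamma_j(hj)^k$ is $0$ for $0\leq k\leq d$ and is $1$ for $d<k\leq m$. By Cauchy's estimates $\gamma_j=O(h^{-d-1}(1+|j|)^{-d-2})$. The signed measure
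$$\sigma=(w-\lfloor w\rfloor)(\delta_1-\delta_0)-w\sum_j\gamma_j\delta_{hj}$$
has total mass zero and has $O(m)$ atoms, all in $I=[-hQ,hQ]$. Its moments are those required of $\sum_A\delta_a-\sum_B\delta_b$. Since $\alpha<d+1$, we also have $\int(1+|t|)^\tau d|\sigma|=O(1+wh^{\tau-d-1})$.

It remains to make the weights integers. The step function $G(t)=\sigma((t,\infty))$ vanishes outside $I$, and $\int t^kd\sigma=\int kt^{k-1}G(t)\,dt$. By a classical theorem of Markov \cite{kre}, there is a union $E\subseteq I$ of at most $m+1$ intervals such that
$$\int_Et^k\,dt=\int_I(G-\lfloor G\rfloor)\,t^k\,dt\qquad(0\leq k<m).$$
For completeness we recall the proof. The vectors $(\int_I\varphi\,t^kdt)_{k=0}^m$, for measurable $\varphi:I\to[0,1]$, form a compact convex set. Among those with the prescribed first $m$ coordinates, take the one with the largest last coordinate. It is a boundary point, so its $\varphi$ maximises $\int\varphi f$ for some non-zero polynomial $f$ of degree at most $m$. Thus $\varphi$ is almost everywhere the indicator of $\{f>0\}$.

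The step function $\lfloor G\rfloor+1_E$ takes integer values and has the same moments as $G$ in degrees below $m$. Let $A$ list the positions of its downward jumps and $B$ those of its upward jumps, repeated according to size. These lists have the required power sums. Each jump of $\lfloor G\rfloor$ exceeds the corresponding jump of $G$ in size by at most $1$, and $1_E$ has $O(m)$ unit jumps. Rounding therefore adds only $O(m(1+hQ)^\tau)=O(h^\tau m^{\tau+1})$ to the bound for $\sigma$.
\end{pf}

\begin{thm}\label{moments}
Let $\alpha>1$ not be an even integer. There are $c,C>0$, depending only on $\alpha$, such that the following hold for $m\geq1$ and $n\geq2$.
\begin{enumerate}
\item $R(\Phi_m,n)\leq1+C\min\{1,n/m^{\alpha+1}\}$.
\item If $m^\alpha\leq cn$, then $R(\Phi_m,n)\geq1+c\min\{1,n/m^{\alpha+1}\}$.
\item If $n\to\infty$ and $d\leq m=o(n^{1/(\alpha+1)})$, then $R(\Phi_m,n)\to\Gamma_\alpha$.
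\end{enumerate}
\end{thm}
\begin{pf}
Let $X$ and $Y$ have the same $\Phi_m$-summary. For any point $s$, apply Lemma \ref{approx} to the $2n$ distances from $s$ to their nodes. The function $f(\|x-s\|^2)$ is a polynomial in $x$ of degree at most $m$, so its sums over $X$ and $Y$ agree. The maximum terms agree as well. Hence
$$|P(s,X)-P(s,Y)|\leq\eta\,(P(s,X)+P(s,Y))\quad\mbox{for all }s,$$
where $\eta=C'n/m^{\alpha+1}$ and $C'$ depends only on $\alpha$. If $\eta\leq1/2$, output the min-power centre of any instance with the given summary. The ratio is at most $(1+\eta)^2/(1-\eta)^2\leq1+16\eta$. If $\eta>1/2$, output $s_2^*$. This proves Statement 1.

For the other statements fix a matched family and a number $N\leq n$. For every $i$ and every atom $y$ of $\mu_i$, apply Lemma \ref{gadget} with $w=N\mu_i(y)$. Put the nodes $ay$, $a\in A$, into $Z_i$. Put the nodes $by$, $b\in B$, into every $Z_j$ with $j\neq i$. Let $B^*$ consist of the nodes $by$ arising from all pairs $(i,y)$. For a monomial $f$ of degree $k$, where $1\leq k\leq m$, homogeneity gives
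$$\sum_{Y_i\cup Z_i}f-\sum_{B^*}f=\begin{cases}N\int f\,d\mu_i&\mbox{if }k\leq d,\\0&\mbox{if }k>d.\end{cases}$$
This is independent of $i$. We therefore have a $\Phi_m$-mask with
\begin{equation}\label{eqMask}
w_\tau=O\left(nh^{\tau-d-1}+h^\tau m^{\tau+1}\right)\qquad(0\leq\tau\leq\alpha).
\end{equation}

If $m^{\alpha+1}=o(n)$, take $h=(n/m^{\alpha+1})^{1/(d+1)}$, which tends to infinity. Then $w_0\leq w_\alpha=O(nh^{\alpha-d-1})=o(n)$, uniformly in $N\leq n$. So we can choose $N=n-o(n)$ and complete the mask. Lemma \ref{limit} gives $\liminf R(\Phi_m,n)\geq\Gamma_\alpha$, and Proposition \ref{upper} finishes the proof of Statement 3.

For Statement 2 use the pair $\mu_1,\mu_2$ from Proposition \ref{even}, whose minimisers $s_1,s_2$ are distinct. Choose disjoint closed disks $D_i$ centred at $s_i$, and $c_0>0$ such that $F(s,\mu_i)\geq F(s_i,\mu_i)+c_0$ on the boundary of $D_i$. Let $\delta>0$ be a small constant and put $N=(1-2\delta)n$. By (\ref{eqMask}) we can fix first a large $h$ and then a small $c$ so that $m^\alpha\leq cn$ implies $w_{\alpha-1}\leq\delta n$ and $\delta n\geq2$. The mask can then be completed.

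By (\ref{eqExtra}), the function $P(\cdot,X_i)-NF(\cdot,\mu_i)$ has Lipschitz constant $O(1+|Z_i'|_{\alpha-1})=O(\delta n)$ on $D_i$, where the implied constant is independent of $\delta$, $h$ and $c$. For small enough $\delta$ it follows that
$$P(s,X_i)\geq P(s_i,X_i)+c_0n/2$$
on the boundary of $D_i$, and by convexity everywhere outside $D_i$. Moreover $P(s_i,X_i)=O(n+w_\alpha)=O(n+m^{\alpha+1})$. A rule assigns the same point to $X_1$ and $X_2$, and this point lies outside one of the disks. Statement 2 follows after decreasing $c$ if necessary.
\end{pf}

Since $R(\Phi_m,n)$ is non-increasing in $m$, Statements 1 and 2 give the following.

\begin{cors}
Let $\alpha>1$ not be an even integer. For every sufficiently small $\varepsilon>0$ and all $n\geq n_0(\alpha,\varepsilon)$, the least $m$ with $R(\Phi_m,n)\leq1+\varepsilon$ is $\Theta\big((n/\varepsilon)^{1/(\alpha+1)}\big)$, with constants depending only on $\alpha$.
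\end{cors}

\section{Conclusion}
The quadratic min-power centre is constructed without reference to $\alpha$. Nevertheless, for all $1<\alpha<3$ at once, it has the best worst-case ratio of any rule based on the convex hull and a fixed finite list of smooth totals. In this range moments of degree $o(n^{1/(\alpha+1)})$ give no asymptotic improvement on it, while totals of less smooth functions can bring the ratio arbitrarily close to $1$. Two questions remain open. For $\alpha\geq3$ not an even integer we have shown that the best ratio for smooth totals is $\Gamma_\alpha$ and that $1<\Gamma_\alpha<K_\alpha$, but we have no closed form for $\Gamma_\alpha$. We have also not settled the borderline case of functions of class exactly $C^\alpha$.

\end{document}
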